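# CUMULATIVE WEIGHTING OPTIMIZATION: THE COST OF ONE EXACT SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cumulative Weighting Optimization (CWO) moves a probability distribution toward the optimal solutions by applying a concave, nonlinear, Lipschitz weighting function $w$ to its tail probabilities. A black-box algorithm does not know these probabilities. We ask how many objective evaluations it needs on average to draw one exact sample from the CWO flow at time $t$, in the worst case over objectives and initial distributions. We prove that a tournament of random size is optimal among all adaptive algorithms. Under a logarithmic moment condition at the endpoints of $w$, the cost is finite at all times if and only if a Besov seminorm of $w'$ is finite. It then has order $e^{at}$, where $a=w'(0)-1$. Under the same endpoint condition, the cost on $M$ solutions is always $O(e^{at}\ln(2+Me^{-at}))$, and cross-entropy weighting attains this order when $t\ge1$ and $Me^{-at}$ is large.

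## 1 INTRODUCTION

Model-based search methods are usually analyzed through an idealized evolution of probability distributions and implemented with samples. Lin and Marcus (2013) propose one such evolution, the CWO flow, and prove that it concentrates on the optimal solutions. Their algorithm CWO_U uses a logistic weighting function, which tends to the cross-entropy (CE) weighting as a parameter $\sigma$ grows. Sampled rank-based updates of this kind become exact as the sample size tends to infinity (Ollivier et al. 2017). We ask whether the ideal distribution can be sampled exactly at finite cost, and how that cost depends on the weighting function.

Two lines of work come closest to this question. The first uses branching processes. If $1-w(1-p)$ is a probability generating function, the representation of McKean (1975) gives an exact sampler: take the best leaf of a random tree with $e^{at}$ leaves on average. An et al. (2022, Theorem 3.3) cover all polynomial nonlinearities by threshold voting, which amounts to letting each node select a child of random rank. Outside McKean's class, these trees grow at a rate larger than $a$. The reason is that a node with $d$ children always contributes $d-1$ to the growth rate, but contributes $-1$ to $a$ unless it selects its best child.

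The second line studies Bernoulli factories, which turn a $p$-coin into an $f(p)$-coin (Keane and O'Brien 1994; Nacu and Peres 2005). Holtz et al. (2011) characterize Hölder smoothness of non-integer order by series of Bernstein polynomials with nonnegative coefficients. Their theorem yields a finite cost at a fixed time if the derivative of the flow map is Hölder of order greater than two. It does not identify the borderline or the growth in time.

We determine both for concave weighting functions that satisfy the endpoint condition in Assumption 2. Our main result is

$$\sup_{t\ge0}\ e^{-at}\,(\text{cost at time }t)\ \asymp\ 1+[q],$$

where $[q]$ is the $B^1_{1,1}$ seminorm of $w'$ in log-odds coordinates. Thus McKean's exponent is attainable, and optimal, for every such $w$ with $[q]<\infty$. This includes all polynomial ones. The lower bounds hold for algorithms that know the initial distribution, query adaptively, and see numerical values.

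The paper is organized as follows. Section 2 defines the sampling problem, and Section 3 states our assumptions. Section 4 reduces the problem to tournaments and constructs efficient ones. Section 5 proves the main theorems. Section 6 shows that the supremum above is infinite for CE and has order $\ln\sigma$ for CWO_U, although a single exact CWO_U reweighting costs at least $\frac92\sigma\ln\sigma-O(\sigma)$.

## 2 PROBLEM

Let $H$ be a bounded objective to be maximized over $\mathcal X=\{1,2,3,\dots\}$. A *weighting function* is a nondecreasing Lipschitz map $W:[0,1]\to[0,1]$ that fixes $0$ and $1$. It transforms a probability vector $x$ into the probability vector

$$x_i^W=\beta_i\Big(W\Big(\sum_{j:H(j)\ge H(i)}x_j\Big)-W\Big(\sum_{j:H(j)>H(i)}x_j\Big)\Big),\qquad \beta_i=\frac{x_i}{\sum_{j:H(j)=H(i)}x_j},$$

with $x_i^W=0$ if $x_i=0$. Note that $x^W$ is linear in $W$.

The *CWO flow* is $\dot x=x^w-x$. This is Equation (5) of Lin and Marcus (2013) with the proportional distribution rule. Another rule changes only how tied solutions share their mass. It affects neither the law of the objective value nor our lower bounds.

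Since $w$ is absolutely continuous, summing the flow over an upper level set shows that each tail probability $G$ satisfies $\dot G=w(G)-G$. Ratios within a level are preserved. Hence

$$x(t)=x(0)^{W_t},\qquad \partial_tW_t=w(W_t)-W_t,\qquad W_0(p)=p.$$

**Definition 1** An *exact sampler* for $(W,x)$ is a randomized algorithm that knows $W$ and $x$, evaluates $H$ at adaptively chosen points, and returns one of these points. For every $H$, the returned point must have law $x^W$.

**Definition 2** We write $\operatorname{cost}(W)$ for the infimum of all $\Gamma$ such that every $x$ has an exact sampler using at most $\Gamma$ evaluations in expectation on every $H$. Restricting to vectors $x$ with at most $M$ nonzero entries defines $\operatorname{cost}_M(W)$.

Only evaluations are counted. We want to determine $\operatorname{cost}(W_t)$ and $\operatorname{cost}_M(W_t)$.

## 3 PROBABILITY WEIGHTING FUNCTIONS

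We work in log-odds coordinates. Let $\ell(s)=1/(1+e^{-s})$, and put

$$q(s)=w'(\ell(s)),\qquad a=w'(0)-1,\qquad b=1-w'(1),$$

using one-sided derivatives where necessary.

**Assumption 1** The weighting function $w$ is concave and is not the identity.

This includes the optimal-seeking (strictly concave) functions of Lin and Marcus, as well as CE.

**Assumption 2** $\int_{\mathbb R}s^2\,|dq(s)|<\infty$.

This holds, for example, if $w'$ is Hölder continuous at the two points $0$ and $1$.

Let $\kappa$ be an upper bound for this integral, for $w'(0)$, and for $1/(w(\frac12)-\frac12)$. In this section and Section 5, constants denoted by $C$, or implicit in $O$ and $\asymp$, depend only on $\kappa$. Constants $C_\Lambda$ depend only on $\Lambda$.

For a function $u$ on $\mathbb R$, let $\operatorname{TV}(u)$ be its total variation, and let $\Delta_\delta u(s)=u(s+\delta)-u(s)$.

**Definition 3** The *roughness* of $u$ is

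$$[u]=\int_0^1\|\Delta_\delta^2u\|_1\,\frac{d\delta}{\delta^2}.$$

This is the seminorm of the Besov space $B^1_{1,1}$, whose description by sums of bumps (Meyer 1992) motivates its use here. We have $\|\Delta_\delta u\|_1\le\delta\operatorname{TV}(u)$ and, for absolutely continuous $u$, $\|\Delta^2_\delta u\|_1\le\delta^2\operatorname{TV}(u')$. Thus $[q]$ is finite if $w\in C^3[0,1]$. It is infinite if $w'$ has a jump.

The first lemma controls roughness under products and changes of coordinates.

**Lemma 1** Let $u$ have bounded variation.

1) If $m$ is bounded and Lipschitz, then $[mu]\le\|m\|_\infty[u]+2\|m'\|_\infty\operatorname{TV}(u)+\operatorname{TV}(m')\|u\|_\infty$.

2) If $\psi$ is increasing, and $\psi'$, $1/\psi'$ and the Lipschitz constant of $\psi'$ are at most $\Lambda$, then $[u\circ\psi]\le C_\Lambda([u]+\operatorname{TV}(u))$.

*Proof.* The first claim follows from

$$\Delta_\delta^2(mu)(s)=m(s+2\delta)\Delta_\delta^2u(s)+2\Delta_\delta m(s+\delta)\Delta_\delta u(s)+u(s)\Delta_\delta^2m(s).$$

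For the second, put $y=\psi(s)$ and $h=\Delta_\delta\psi(s)$. Then $|\psi(s+2\delta)-y-2h|\le\Lambda\delta^2$, so

$$\int|\Delta_\delta^2(u\circ\psi)(s)-\Delta_h^2u(y)|\,ds\le2\Lambda^2\delta^2\operatorname{TV}(u).$$

The substitution $(s,\delta)\mapsto(y,h)$ is injective, has Jacobian at least $\Lambda^{-2}$, and satisfies $h\le\Lambda\delta$. After it, the range $h\le1$ contributes at most $\Lambda^4[u]$, and the range $1<h\le\Lambda$ contributes at most $C_\Lambda\operatorname{TV}(u)$. □

Write $v(p)=w(p)-p$. In log-odds coordinates, $W_t$ becomes the flow $\Phi_t$ of $\dot s=c(s)$, where

$$c=\frac{v(\ell)}{\ell}+\frac{v(\ell)}{1-\ell},\qquad c'=q-1-(1-2\ell)c.\tag{1}$$

The first summand decreases from $a$ to $0$, and the second increases from $0$ to $b$. Hence $a,b,c\asymp1$, and $c$ and $c'$ have supremum and total variation at most $C$. Since $\Phi_t'=c(\Phi_t)/c$, Lemma 1 applies to $\psi=\Phi_t$ uniformly in $t$.

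Finally, let $F_t=W_t'\circ\ell$. The identity $W_t'=v(W_t)/v$ gives

$$\ln F_t(s)=\int_0^t\big(q(\Phi_\tau s)-1\big)\,d\tau,\qquad \frac{F_t'}{F_t}=\frac{q\circ\Phi_t-q}{c}.\tag{2}$$

In particular, $F_t$ decreases from $e^{at}$ to $e^{-bt}$.

## 4 RANDOM TOURNAMENTS

In this section, constants $C$ are absolute. Let $B_{n,k}(p)=\binom nkp^k(1-p)^{n-k}$, and let $\mathcal K_n$ be the cone generated by $B_{n,0},\dots,B_{n,n}$. These cones increase with $n$. The coefficients of $h\in\mathcal K_n$ sum to $(n+1)\int_0^1h$.

**Definition 4** A *random tournament* draws $(n,k)$ from a law $\pi$, draws $n+1$ independent points from $x$, and returns the $(k+1)$st best, breaking ties at random.

Each point can be generated by using a uniform variable to choose its level and then using $\beta$ within the level. Ordering the uniform variables shows that the tournament is exact for

$$W^\pi(p)=\sum\pi_{n,k}\,\mathbb P(\operatorname{Bin}(n+1,p)>k),\qquad (W^\pi)'=\sum(n+1)\pi_{n,k}B_{n,k}.$$

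Its mean size is the sum of the coefficients in the last series. We therefore define

$$\mathcal T(f)=\inf\Big\{\sum_{n,k}\alpha_{n,k}:\ f=\sum_{n,k}\alpha_{n,k}B_{n,k}\text{ a.e.},\ \alpha_{n,k}\ge0\Big\},$$

with $\inf\emptyset=\infty$. We define $\mathcal T_N(f)$ in the same way, but count only the coefficients with $n>N$.

The next lemma removes any advantage from numerical values or adaptivity. The use of Ramsey's theorem to reduce to comparisons follows Moran et al. (1985).

**Lemma 2** Let $W$ be a weighting function and $\Gamma=\operatorname{cost}_M(W)$. There is a law $\pi$ with

$$\sum(n+1)\pi_{n,k}\le\Gamma,\qquad\|W-W^\pi\|_\infty\le\frac{5\Gamma+\|W'\|_\infty}{M}.$$

*Proof.* Let $x$ be uniform on $\{1,\dots,M\}$, and take an exact sampler with cost at most $\Gamma+\eta$. Consider objectives that vanish off this set and map it injectively into $Y=\{1-1/j:j\ge2\}$. We may omit repeated queries and queries off the support.

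The sampler is now described by the conditional probabilities of its next action given its history. A history of length $m$ consists of an $m$-subset of $Y$ and a *pattern*, which records the sequence of queried points and the relative order of their values.

Color each $m$-subset by its finite table of action probabilities over all patterns, rounded to multiples of $\eta$. Ramsey's theorem, applied for $m=1,\dots,M$, gives $M$ values in $Y$ whose $m$-subsets have a single color for each $m$. Let $\eta\to0$ along a sequence on which the tables converge. The output law and the expected cost are polynomials in the table entries. The limit is therefore a sampler that uses only patterns, is exact on all $M!$ rankings, and costs at most $\Gamma$.

Run it on a uniformly random ranking. Let $\pi_{n,k}$ be the probability that it makes $n+1$ queries and returns the $(k+1)$st best. Given the final pattern and action, the set of true ranks of the queried points is uniform, because each such set is compatible with $(M-n-1)!$ rankings. Thus

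$$W(i/M)=\sum\pi_{n,k}\,\mathbb P(X_{n+1}>k),$$

where $X_m$ counts the top $i$ points among $m$ draws without replacement.

For a two-color urn of size $M$, drawing with replacement instead changes the probability of any event about the $m$ colors by at most $4m/M$ (Diaconis and Freedman 1980, Theorem 4). So $|W-W^\pi|\le4\Gamma/M$ at the points $i/M$. Since $W^\pi$ is $\Gamma$-Lipschitz, the claim follows. □

**Theorem 3** For every weighting function, $\operatorname{cost}(W)=\mathcal T(W')$. If this value is finite, a random tournament attains it.

*Proof.* Tournaments give $\operatorname{cost}(W)\le\mathcal T(W')$. If the cost is finite, the laws from Lemma 2 are tight as $M\to\infty$. A subsequential limit $\pi$ satisfies $W^\pi=W$. By Fatou's lemma, its mean size is at most $\operatorname{cost}(W)$. □

We next show that cheap tournaments cannot be rough.

**Lemma 4** If $f$ is continuous, $\mathcal T(f)<\infty$ and $F=f\circ\ell$, then $\|F\|_\infty\le\mathcal T(f)$ and $[F']\le C\,\mathcal T(f)$.

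*Proof.* Let $B=B_{n,k}\circ\ell$. Since $B\le1$ and $\|B'\|_1\le2$, it suffices to prove $[B']\le C$. By reflection, assume $k\le n/2$.

Suppose $k\ge1$. Put $z=k-n\ell$ and $V=n\ell(1-\ell)\le k-z$. Then

$$B'=zB,\qquad B''=(z^2-V)B,\qquad B'''=(z^3-3zV-(1-2\ell)V)B,$$

and $\|B\|_1=n/(k(n-k))\le2/k$. Under the probability density $B/\|B\|_1$, integration by parts gives

$$\mathbb Ez=0,\qquad\mathbb Ez^2=\mathbb EV\le k,\qquad \mathbb Ez^4=3\mathbb E(z^2V)\le3k^2+3(\mathbb Ez^4)^{3/4}.$$

Hence $\mathbb Ez^4\le Ck^2$, and $\|B^{(j)}\|_1\le Ck^{j/2-1}$ for $j=1,2,3$. It follows that $\|\Delta_\delta^2B'\|_1\le C\min(k^{-1/2},\delta^2k^{1/2})$, which gives $[B']\le C$.

If $k=0$, then $B'=-\frac n{n+1}B_{n+1,1}\circ\ell$, and the bound for $j=2$ applies. □

A converse requires nonnegative coefficients. We will first find a signed expansion and then pay for its negative terms from a positive reserve. Such reserves also appear in Nacu and Peres (2005) and Holtz et al. (2011). Here the reserve used must be much smaller than the total size of the negative terms.

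Our building blocks are

$$J_m^y(p)=\sum_kB_{m,k}(y)B_{m,k}(p),\qquad 0<y<1.$$

Their coefficients sum to one, and $J_0^y=1$.

**Lemma 5** If $m\le n$, then $J_m^y-J_n^y\in\mathcal K_n$. There is an absolute integer $A$ such that $\frac12J_m^y-J_n^y\in\mathcal K_n$ whenever $n\ge Am$ and $my(1-y)\ge1$.

*Proof.* By symmetry, assume $y\le1/2$. In degree $n$, the $k$th coefficient of $J_m^y$ is $d_k=\sum_jh_jB_{m,j}(y)$, where

$$h_j=\frac{\binom mj\binom{n-m}{k-j}}{\binom nk}=\frac{B_{m,j}(y)B_{n-m,k-j}(y)}{B_{n,k}(y)}.$$

This hypergeometric law has mean $\mu=km/n$ and variance at most $\mu$. Let $X\sim\operatorname{Bin}(n-m,y)$. For any set $I$ of integers, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j\in I}h_j\Big)^2\le\frac{d_k}{B_{n,k}(y)}\,\mathbb P(k-X\in I).$$

Taking $I=\mathbb Z$ proves the first claim.

For the second, take $I=\{j:|j-\mu|\le2\sqrt\mu\}$. The left side is at least $9/16$, so it suffices to show $\mathbb P(k-X\in I)\le1/4$.

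If $k\le8ny$, then $|I|\le13\sqrt{my}$. Every value of $X$ has probability at most $C/\sqrt{(n-m)y}$, so the bound holds for large $A$.

If $k>8ny$ and $A\ge36$, then $\mu+2\sqrt\mu\le k/2$. The event then forces $X\ge k/2>4\mathbb EX$, and Markov's inequality applies. □

**Lemma 6** Let $\gamma=\log_A2$. For all $m\ge1$ and $y\in(0,1)$ there is a positive constant $\theta\le C(1+my(1-y))^{-\gamma}$ such that, for every $N\ge1$,

$$\mathcal T_N(\theta-J_m^y)\le C+C\theta\ln_+\frac{\min\{m,\,1/(y(1-y))\}}{N}.$$

*Proof.* Let $m_i=\lfloor m/A^i\rfloor$, stopping when $m_i=0$. Start from $\theta_0=1$. Set $\theta_{i+1}=\theta_i/2$ if $m_{i+1}y(1-y)\ge1$, and $\theta_{i+1}=\theta_i$ otherwise. With $\theta$ the final value,

$$\theta-J_m^y=\sum_i\big(\theta_{i+1}J^y_{m_{i+1}}-\theta_iJ^y_{m_i}\big).$$

By Lemma 5, the $i$th term lies in $\mathcal K_{m_i}$. Its coefficients sum to at most $\theta_{i+1}(m_i+1)/(m_{i+1}+1)\le A\theta_{i+1}$.

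The halving steps come first and contribute at most $A$ in total. There are at least $\log_A(my(1-y))-2$ of them, which bounds $\theta$. Each later step contributes at most $A\theta$, has $m_i\le\min\{m,2A/(y(1-y))\}$, and is counted only if $m_i>N$. Since the $m_i$ decrease geometrically, the bound follows. □

We now derive the signed expansion. Consider the Durrmeyer and Legendre operators

$$D_m\psi=(m+1)\int_0^1\psi(y)J_m^y\,dy,\qquad L\psi=-(p(1-p)\psi')'.$$

Both are symmetric and are diagonal in the Legendre polynomials. In degree $j$, the eigenvalue of $L$ is $j(j+1)$. That of $D_m$ is $m!(m+1)!/((m-j)!(m+j+1)!)$ for $j\le m$, and zero otherwise. Also, $D_m\psi\to\psi$ uniformly for continuous $\psi$ (Derriennic 1981).

The eigenvalues give the relation $D_{m-1}=D_m(1-L/(m(m+1)))$ of Berens and Xu (1991). Consequently,

$$D_m\Big(1+\frac L{m+1}\Big)-D_{m-1}\Big(1+\frac Lm\Big)=\frac{D_mL^2}{m^2(m+1)}.$$

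Let $\psi$ be smooth and constant near each endpoint. Summing over $m>n\ge1$ gives

$$\psi=\int_0^1\big((n+1)\psi+L\psi\big)(y)\,J_n^y\,dy+\sum_{m>n}\frac1{m^2}\int_0^1L^2\psi(y)\,J_m^y\,dy.\tag{3}$$

This is a signed mixture of the $J_m^y$. We call the total variation of the mixing measure its *mass*. In log-odds coordinates, $L=-(2+2\cosh s)\partial_s^2$. With $\Psi=\psi\circ\ell$, the mass is therefore at most

$$(n+1)\int_0^1|\psi|+\|\Psi''\|_1+\frac1n\big\|((2+2\cosh s)\Psi'')''\big\|_1.\tag{4}$$

The following theorem is the main construction.

**Theorem 7** Let $N,\Lambda\ge1$ and $\Omega(s)=1+(|s|-\ln N)_+$. Suppose that $R=r\circ\ell$ is Lipschitz and

$$\Lambda^{-1}\le R\le\Lambda,\qquad\int\Omega\,\big(|R'|\,ds+|dR'|\big)\le\Lambda.\tag{5}$$

Then $\mathcal T_{N'}(r)\le C_\Lambda(1+[R'])$ for some integer $N'\le C_\Lambda N$.

*Proof.* Assume $[R']<\infty$, and note that $\|R'\|_\infty\le\Lambda$. For $i\in\mathbb Z$, let $\nu_i$ be the measure of $[i-2,i+2]$ under $|R'|ds+|dR'|$. Then $\sum_i\Omega(i)\nu_i\le C\Lambda$. Fix a smooth partition of unity $\chi_i=\chi(\cdot-i)$ with $\chi$ supported in $[-1,1]$. We identify functions of $p$ with functions of $s$ through $\ell$.

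We use Lemma 6 as follows. Suppose $\Psi$ is a signed mixture of mass $\mu$ whose components satisfy $my(1-y)\ge u$ and $\min\{m,1/(y(1-y))\}\le Ce^{|i|}$. Replace every negative component $-J_m^y$ by $\theta-J_m^y$. This adds a constant $d$, which we call the *debt*, and

$$d\le C(1+u)^{-\gamma}\mu,\qquad\mathcal T_N(\Psi+d)\le C\mu+C\,\Omega(i)\,d.\tag{6}$$

We split $R$ into three parts and show that the last can repay all debts.

*Fine scales.* Let $\varphi$ be a smooth even probability density supported in $[-\frac14,\frac14]$, and let $P_j$ be convolution with $2^j\varphi(2^j\cdot)$. For $j_0\ge0$,

$$R=\bar R+\sum_{j>j_0}R_j,\qquad\bar R=(2P_{j_0}-P_{j_0}^2)R,\qquad R_j=(P_j-P_{j-1})(2-P_j-P_{j-1})R.$$

Put $E_j=(2-P_j-P_{j-1})R'$ and $e_{ij}=2^j\int_{i-3/2}^{i+3/2}|E_j|$. Bounding differences by the variation gives $e_{ij}\le C\nu_i$. Since $\varphi$ is even,

$$\|(1-P_j)R'\|_1\le C2^j\int_0^{2^{-j}}\|\Delta_h^2R'\|_1\,dh,$$

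and therefore $\sum_{i,j}e_{ij}\le C[R']$.

The kernel of $P_j-P_{j-1}$ has integral zero. Thus $R_j=\zeta(2^j\cdot)*E_j$ for a fixed smooth $\zeta$ supported in $[-\frac12,\frac12]$, and

$$\|(\chi_iR_j)^{(k)}\|_1\le C2^{(k-2)j}e_{ij},\qquad0\le k\le4.$$

Expand $\chi_iR_j$ by (3) with $n=\lceil4^je^{|i|}\rceil$. On its support, $y(1-y)\asymp e^{-|i|}$. By (4) its mass is at most $Ce_{ij}$, and (6) applies with $u=4^j/C$. Summing over $i$ and $j>j_0$ gives a debt of at most $C\Lambda4^{-\gamma j_0}$ and a cost of at most $C[R']+C\Lambda$.

Choose $j_0$, depending only on $\Lambda$, so that this debt and $\|R-\bar R\|_\infty$ are each at most $1/(6\Lambda)$.

*The two ends.* Let $S=\lceil\ln N\rceil+S_0$, where $S_0$ is a positive integer. For $|i|>S$, put $\Psi_i(s)=\int_0^s\chi_i\bar R'$. This function and its first four derivatives are bounded by $C_\Lambda\nu_i$. Its support has length at most $Ce^{-|i|}$ in the $p$ coordinate.

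Expand $\Psi_i$ with $n=\lceil e^{|i|}\rceil$. The mass is at most $C_\Lambda\nu_i$. Every component has either $m=n$ or $y(1-y)\asymp e^{-|i|}$, so (6) applies with $u=0$. The total cost is at most $C_\Lambda\sum_i\Omega(i)\nu_i\le C_\Lambda$.

Since $\sum_{|i|>S}\nu_i\le C\Lambda/S_0$, we can choose $S_0$, depending only on $\Lambda$, so that the debt of these pieces and $\sum\|\Psi_i\|_\infty$ are each at most $1/(6\Lambda)$.

*The remainder.* Let $\Psi_*=\bar R-\sum_{|i|>S}\Psi_i$. Its derivatives of orders one to four vanish outside $[-S-1,S+1]$ and are bounded by $C_\Lambda$. Hence $\|L\Psi_*\|_\infty$ and $\int_0^1|L^2\Psi_*|\,dy$ are at most $C_\Lambda N$.

Expand $\Psi_*$ with $n=N'\ge N$. The terms with $m>N'$ have mass at most $C_\Lambda N/N'$. By (6) with $i=S+1$ and $u=0$, they cost at most $C_\Lambda$. Choose $N'\le C_\Lambda N$ so that their debt and $\|L\Psi_*\|_\infty/(N'+1)$ are each at most $1/(6\Lambda)$.

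Let $d_*\le1/(2\Lambda)$ be the sum of all debts. Since $D_{N'}1=1$, the leading term of this last expansion, minus $d_*$, is

$$D_{N'}\Big(\Psi_*+\frac{L\Psi_*}{N'+1}-d_*\Big).$$

The function in parentheses is nonnegative by our choices. This polynomial therefore lies in $\mathcal K_{N'}$ and is not counted by $\mathcal T_{N'}$. Adding it to the other pieces gives a nonnegative expansion of $r$. The rearrangement is valid because the total mass and the total debt are finite. □

## 5 DISCRETE SOLUTION SPACE

We return to the flow under Assumptions 1 and 2. The function $W_t'$ ranges from $e^{at}$ to $e^{-bt}$, so Theorem 7 does not apply to it uniformly in $t$. We first divide it by

$$g(p)=e^{at}\big(1+(e^{at}-1)p\big)^{-1-b/a},$$

which has the same endpoint values. The negative binomial series gives $g=\sum_mg_m(1-p)^m$ with $g_m\ge0$ and $\sum_mg_m=e^{at}$.

**Lemma 8** Let $N=e^{at}$.

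1) The function $r=W_t'/g$ satisfies (5) with $\Lambda\le C$, and $[R']\le C(1+[q])$.

2) Any $r$ that satisfies (5) with $\Lambda\le C$ has $\mathcal T(gr)\le Ce^{at}(1+[R'])$.

*Proof.* For $r=W_t'/g$, we have $R(-\infty)=1$. By (2),

$$Z:=\frac{R'}R=\frac{q\circ\Phi_t-q}{c}+\frac{a+b}{a}\big(\ell(s+at)-\ell(s)\big).$$

Put $\varepsilon(s)=e^{-|s|}+|q(s)-q(\pm\infty)|$, where the sign is that of $s$. Assumption 2 and Fubini's theorem give

$$\int(1+|s|)(\varepsilon\,ds+|dq|)\le C.$$

By concavity and (1), $|c-a|\le C\varepsilon$ for $s<0$ and $|c-b|\le C\varepsilon$ for $s>0$. Hence $|c'|\le C\varepsilon$.

Let $s_t=\Phi_{-t}(0)$. Then $|s_t+at|=|\int_{s_t}^0(a/c-1)|\le C$, and $|\Phi_t(s)|\asymp|s-s_t|$. In particular, $\Omega(s)\le C(1+\min\{|s|,|s-s_t|\})$. With $\eta(s)=\varepsilon(s)+\varepsilon(\Phi_ts)+e^{-|s-s_t|}$, it follows that

$$\int\Omega\,\big(\eta\,ds+|dq|+|d(q\circ\Phi_t)|\big)\le C.\tag{7}$$

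Let $\mathbf 1$ be the indicator of $(s_t,0)$. Almost everywhere,

$$q\circ\Phi_t-q=-(a+b)\mathbf 1+O(\eta),\qquad\frac{\mathbf 1}c=\frac{\mathbf 1}a+O(\eta),\qquad\ell(s+at)-\ell(s)=\mathbf 1+O(\eta).$$

The leading terms of $Z$ cancel, so $|Z|\le C\eta$. Differentiating $Z$ gives $|dZ|\le C(\eta\,ds+|dq|+|d(q\circ\Phi_t)|)$. Now (7) implies $R\asymp1$, and $R'=RZ$ yields (5). Lemma 1 gives $[Z]\le C(1+[q])$, and then the same bound for $[RZ]$. This proves the first claim. It also shows that $\int g\le C\int W_t'=C$.

For the second claim, take the expansion of $r$ from Theorem 7. Its terms of degree at most $N'$ sum to some $r_0\in\mathcal K_{N'}$ with $r_0\le\Lambda$. The coefficients of $(1-p)^mr_0\in\mathcal K_{m+N'}$ sum to at most $\Lambda(m+N'+1)/(m+1)$. Therefore

$$\mathcal T(gr_0)\le\Lambda\Big(e^{at}+N'\int g\Big)\le Ce^{at}.$$

For the other terms, $(1-p)^mB_{n,k}$ is $B_{n+m,k}$ times a factor at most one. Multiplication by $g$ thus increases their coefficient sum by a factor of at most $e^{at}$. □

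We can now prove the main result.

**Theorem 9** Under Assumptions 1 and 2:

1) For every $t\ge0$, we have $e^{at}\le\operatorname{cost}(W_t)\le C(1+[q])e^{at}$.

2) We have $\sup_{0\le t\le1}\operatorname{cost}(W_t)\ge(1+[q])/C$.

3) If $[q]=\infty$, then $\operatorname{cost}(W_t)=\infty$ for almost every $t>0$.

In particular, $\sup_{t\ge0}e^{-at}\operatorname{cost}(W_t)\asymp1+[q]$.

*Proof.* The first claim follows from Theorem 3, Lemma 4 and Lemma 8.

For the others, let $Q(\tau)=q(\Phi_\tau(0))$ and $\Theta(t)=[\Delta_tQ]$. The map $\tau\mapsto\Phi_\tau(0)$ and its inverse satisfy the hypothesis of Lemma 1. By (2),

$$q\circ\Phi_t-q=(c/F_t)\,F_t'.$$

The functions $c/F_t$, $(c/F_t)'$ and $F_t'$ have supremum and total variation at most $Ce^{Ct}$. Lemmas 1 and 4 therefore give

$$\Theta(t)\le Ce^{Ct}(1+[F_t'])\le Ce^{Ct}\operatorname{cost}(W_t).\tag{8}$$

Next, write $Q=\bar Q-\int_0^1\Delta_tQ\,dt$, where $\bar Q(\tau)=\int_\tau^{\tau+1}Q$. Since $[\bar Q]\le2\operatorname{TV}(Q)\le C$, we obtain

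$$1+[q]\le C(1+[Q])\le C\Big(1+\int_0^1\Theta(t)\,dt\Big).\tag{9}$$

Together, (8) and (9) prove the second claim.

Finally, $\Theta$ is measurable, even and subadditive. If the times of finite cost do not form a null set, then $\Theta$ is bounded on a set $E$ of positive measure. By Steinhaus's theorem, $E-E$ contains a neighborhood of zero. Subadditivity bounds $\Theta$ on $[0,1]$, and (9) gives $[q]<\infty$. □

Assumption 2 cannot simply be dropped. For $k<n$, we have $\int_0^\infty B_{n,k}(\ell(s))\,ds\le2$, while $B_{n,n}$ is nondecreasing. Theorem 3 and (2) then give, under Assumption 1 alone,

$$2\operatorname{cost}(W_t)\ge\int_0^\infty(F_t-e^{-bt})\,ds\ge te^{-bt}\int_0^\infty\big(q(\Phi_ts)-q(\infty)\big)\,ds.$$

If $w'(p)$ is proportional to $1/\ln(e/(1-p))$, the last integral diverges for every $t>0$, although $[q]<\infty$.

On a finite solution space, a sampler can occasionally evaluate everything. This limits the effect of roughness to a logarithm.

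**Theorem 10** Under Assumptions 1 and 2, for all $t\ge0$ and $M\ge1$,

$$\operatorname{cost}_M(W_t)\le Ce^{at}\ln(2+Me^{-at}).$$

*Proof.* Take $r=W_t'/g$ and $\Lambda$ from Lemma 8, and let $\epsilon=e^{at}/M$. If $\epsilon>1/(4\Lambda^2)$, evaluate all $M$ points. Otherwise, define $r_\epsilon$ by

$$R_\epsilon(s)=\frac1\epsilon\int_s^{s+\epsilon}R-\Lambda\epsilon.$$

Then $0\le R-R_\epsilon\le2\Lambda\epsilon$, and $R_\epsilon$ satisfies (5) with $2\Lambda$. Moreover, $\|\Delta_\delta^2R_\epsilon'\|_1\le2\Lambda\min(\delta,\delta^2/\epsilon)$. Lemma 8 gives $\mathcal T(gr_\epsilon)\le Ce^{at}\ln(1/\epsilon)$.

The remainder $h=W_t'-gr_\epsilon$ is nonnegative, and $\int h\le C\epsilon$. With probability $\int h$, evaluate the whole support and sample directly according to the weighting function with derivative $h/\int h$. Otherwise, run the tournament associated with $gr_\epsilon/\int gr_\epsilon$. The mixture is exact by linearity. The exhaustive branch adds at most $C\epsilon M=Ce^{at}$ to the expected cost. □

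## 6 EXAMPLES: CROSS-ENTROPY AND CWO_U

The CE weighting with elite fraction $\rho\in(0,1)$ is $w(p)=\min(p/\rho,1)$. It satisfies both assumptions, with $a=1/\rho-1$. The next theorem shows that it attains the bound of Theorem 10.

**Theorem 11** For CE, $\operatorname{cost}(W_t)=\infty$ for every $t>0$. If $t\ge1$ and $M\ge Ce^{at}$, then

$$\operatorname{cost}_M(W_t)\asymp e^{at}\ln(Me^{-at}).$$

The constants depend only on $\rho$.

*Proof.* Let $p_t=\rho e^{-at}=\ell(s_*)$. Equation (2) gives

$$W_t'(p)=e^{at}\min\{1,(p/p_t)^{-1/(1-\rho)}\},\qquad p\le\rho.$$

Thus $F_t'$ has a downward jump of size $K\ge e^{at}$ at $s_*$. Hence $[F_t']=\infty$, and Theorem 3 and Lemma 4 prove the first claim.

Now let $t\ge1$, $d=\min(1,a)$ and $I=[s_*-d,s_*+d]$. On $I$, the primitive $G(s)=\int_{s_*}^sF_t$ equals $-K(s-s_*)_+^2/2$ plus a function whose second derivative is $Ce^{at}$-Lipschitz.

Put $\Gamma=\operatorname{cost}_M(W_t)$ and $\epsilon=(5\Gamma+e^{at})/M$. Take $\pi$ from Lemma 2, and define $\tilde F$ and $\tilde G$ from $W^\pi$ in the same way. We have $F_t\,ds=(2+2\cosh s)\,d(W_t\circ\ell)$, and likewise for $\tilde F$. Integration by parts gives $|G-\tilde G|\le Ce^{at}\epsilon$ on $I$.

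For $\delta\le d/4$, it follows that

$$\delta^2\|\Delta_\delta^2\tilde F'\|_1\ge\int_{s_*-4\delta}^{s_*-3\delta}|\Delta_\delta^4\tilde G|\ge e^{at}\Big(\frac{\delta^3}6-C\delta^4-C\epsilon\delta\Big).$$

Divide by $\delta^4$ and integrate from $\sqrt\epsilon$ to $d/4$. By Lemma 4,

$$C\Gamma\ge[\tilde F']\ge e^{at}\Big(\frac1{12}\ln\frac1\epsilon-C\Big).$$

If $\sqrt\epsilon>d/4$, this holds trivially after enlarging $C$. Substituting the value of $\epsilon$ gives $\ln(Me^{-at})\le C(1+\Gamma e^{-at})$, which is the required lower bound. Theorem 10 gives the upper bound. □

The CWO_U weighting $w_\sigma$ is Equation (7) of Lin and Marcus (2013), normalized so that $w_\sigma(1)=1$. Its derivative is

$$w_\sigma'(p)=\frac{1}{Z_\sigma\,(1+e^{\lambda(p-\rho)})},\qquad\rho=\frac1{10},\quad\lambda=10\sigma,$$

where integration gives $\rho\le Z_\sigma\le\rho+e^{-\sigma}/\lambda$. Our last theorem compares its flow, with $\sigma$ held fixed, to a single reweighting $x\mapsto x^{w_\sigma}$.

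**Theorem 12** For $\sigma\ge2$, with absolute constants:

1) The flow of $w_\sigma$ has $a\le9$ and $\sup_{t\ge0}e^{-at}\operatorname{cost}(W_t)\asymp\ln\sigma$.

2) A single reweighting has $\operatorname{cost}(w_\sigma)\ge\frac92\sigma\ln\sigma-C\sigma$.

*Proof.* We have $w_\sigma'\le10$, $w_\sigma(\frac12)\ge0.9$ and $|w_\sigma''|\le10\lambda e^{-\lambda|p-\rho|}$. Thus $\kappa$ can be chosen independently of $\sigma$.

Since $\operatorname{TV}(q)\le10$ and $\operatorname{TV}(q')\le C\sigma$, we have $\|\Delta_\delta^2q\|_1\le C\min(\delta,\sigma\delta^2)$. On any fixed bounded interval, $q$ is within $O(1/\sigma)$ in $L^1$ of a step of height $1/Z_\sigma\ge5$. So $\|\Delta_\delta^2q\|_1\ge10\delta-C/\sigma$ for $\delta\le1$. These bounds give $1+[q]\asymp\ln\sigma$, and Theorem 9 proves the first claim.

For the second, suppose $f=w_\sigma'=\sum\alpha_{n,k}B_{n,k}$ with summable nonnegative coefficients. Let $\bar n(y)$ and $\bar k(y)$ be the means of $n$ and $k$ under the weights $\alpha_{n,k}B_{n,k}(y)/f(y)$. Then

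$$\sum\alpha_{n,k}=\int_0^1(1+\bar n)f,$$

so these means are finite almost everywhere. At such a point $y$, Jensen's inequality gives

$$\ln\frac{f(p)}{f(y)}\ge\bar k\ln\frac py+(\bar n-\bar k)\ln\frac{1-p}{1-y}.$$

Equality holds at $p=y$, so the derivatives agree there: $\bar k-\bar ny=y(1-y)f'(y)/f(y)$. Writing $\operatorname{KL}$ for the Bernoulli relative entropy, we obtain

$$\bar n(y)\operatorname{KL}(y\|p)\ge\ln\frac{f(y)}{f(p)}+y(1-y)\frac{f'(y)}{f(y)}\ln\frac{p(1-y)}{y(1-p)}.$$

Take $y=\rho-\delta$ and $p=\rho+\delta$, with $1/\lambda\le\delta\le\rho/2$. The first term on the right is exactly $\lambda\delta$, and the second is $O(\lambda\delta e^{-\lambda\delta})$. Also,

$$\operatorname{KL}(y\|p)=\frac{2\delta^2}{\rho(1-\rho)}(1+O(\delta)),\qquad f(y)=\frac{1-O(e^{-\lambda\delta})}{\rho}.$$

Therefore

$$\bar n(y)f(y)\ge\frac{(1-\rho)\lambda}{2\delta}\big(1-C\delta-Ce^{-\lambda\delta}\big).$$

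Integrating in $\delta$ gives $\sum\alpha_{n,k}\ge\frac12(1-\rho)\lambda\ln\lambda-C\lambda$. Theorem 3 completes the proof. □

## 7 CONCLUSION

Whenever a reweighted distribution can be sampled exactly at finite worst-case cost, a random tournament does so optimally. For the CWO flow under Assumptions 1 and 2, the roughness of $w'$ decides whether the cost is finite at all times, and $w'(0)$ sets its growth rate. This gives a precise benefit of the CWO_U smoothing: its flow has finite cost, with only logarithmic dependence on $\sigma$, while its CE limit has infinite cost.

These results concern the flow before projection onto a parametric family, and they do not bound the arithmetic needed to compute the tournament law. We showed that some endpoint condition is necessary, but we did not determine the weakest one.
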